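# Matching with regional constraints: A converse to the equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aoi (2025) showed that the flexible deferred acceptance (FDA) algorithm amounts to allocating the regional caps among hospitals and then running deferred acceptance (DA). We ask which other allocation rules are strategy-proof for doctors and (constrained) efficient. Suppose that a rule may run DA with any trial capacities, but sees only the number of applications to each regulated hospital. Suppose also that it must work with any number of doctors and of unregulated hospitals. We prove that it is strategy-proof and efficient if and only if it reproduces FDA for some acceptant and substitutable rationing rule. Such a rule cannot reward a hospital for a longer queue of rejected applicants. The restriction on information is essential. Using individual lists, we construct a strategy-proof and efficient rule that divides each cap by Webster's proportional method, counting for each hospital its hires and the rejected doctors who listed no other hospital.

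***JEL*** — C78, D47, D61.

## 1 Introduction

Under regional caps, a clearinghouse must decide how many seats each hospital gets and who fills them. Once the first decision is made, the deferred acceptance (DA) algorithm of Gale and Shapley (1962) makes the second. Aoi (2025) showed that the flexible deferred acceptance (FDA) algorithm of Kamada and Kojima (2015) can be read as a way of making the first: if each hospital receives as many seats as FDA gives it, then DA returns the FDA matching.

This makes FDA one capacity design among many, and a rather restrictive one. Consider a region with one seat and two hospitals. One hospital has a single applicant and the other has a hundred. If the first hospital wins the seat when each has one applicant, FDA gives it the seat here too. A government might prefer to follow demand. It could count first choices, count all applications, or simulate where doctors would go if a hospital were closed. *Can any such design improve on FDA's use of demand and keep its incentive properties?*

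Our main result says no. We let the government run DA with any trial capacities, observe the number of applications to each regulated hospital, and turn these numbers into an allocation in any way. We require the design to work for any set of doctors and any set of unregulated hospitals. If the resulting mechanism is strategy-proof and efficient, it is FDA, in the general form with substitutable regional choice due to Kamada and Kojima (2018). Conversely, every such FDA can be computed from trial runs.

The answer changes when the government can use individual lists. We construct a strategy-proof and efficient design that divides each cap in proportion to a particular measure of demand: a hospital's hires plus the rejected doctors who listed only that hospital. When every doctor lists one hospital, this is proportional apportionment by number of applicants.

Kamada and Kojima (2015) already observed that natural ways of adjusting capacities, such as rerunning DA after moving vacant seats, can be manipulated. Kumano and Kurino (2022) and Afacan, Dur and Van der Linden (2024) study the choice of capacities for students' welfare. We characterize all strategy-proof and efficient designs that rely on counts.

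The closest results are characterizations of DA. Some take the institutions' choice rules or objectives as given and require stability, or analogous axioms, with respect to them (Alcalde and Barberà 1994; Hirata and Kasuya 2017; Hatfield, Kominers and Westkamp 2021; Echenique, Mekonnen and Yenmez 2026). Others derive choice rules from axioms such as population or resource monotonicity (Kojima and Manea 2010; Ehlers and Klaus 2016). We assume neither a regional choice rule nor any monotonicity. The rule, its substitutability, and the fact that it governs every market are all conclusions. Our proof borrows the shortening of lists in a minimal counterexample from Hirata and Kasuya (2017), and the use of auxiliary one-seat hospitals from maximal domain arguments such as that of Hatfield, Kominers and Westkamp (2021).

Section 2 contains the model, the results and the proofs. Section 3 discusses the assumptions and hierarchical constraints.

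## 2 Matching with regional constraints

### 2.1 Model

We fix a finite set $H$ of **regulated hospitals**. Each $h\in H$ has a positive integer capacity $q_h$. The set $H$ is partitioned into regions $H_r$, with caps $q_r\in\mathbb Z_+$. A vector $x\in\mathbb Z_+^H$ is **feasible** if $x_h\le q_h$ for all $h$ and $\sum_{h\in H_r}x_h\le q_r$ for all $r$. We write $\wedge$ for the coordinatewise minimum.

A **market** $M$ consists of a finite set of doctors, a finite set of **unregulated hospitals**, and strict preferences for all doctors and hospitals. An unregulated hospital has a capacity but is subject to no cap. If it has one seat, we call it a **post**. Hospital preferences are responsive. The **list** of a doctor consists of the hospitals with which she is mutually acceptable, in her order of preference. A market is **simple** if every list consists of one regulated hospital.

An **application** is a pair $(d,h)$ with $h$ on the list of $d$. For a set $Y$ of applications, $\xi(Y)\in\mathbb Z_+^H$ counts the applications to each regulated hospital. We identify an individually rational matching $\mu$ with its set of matched pairs and call $\xi(\mu)$ its **distribution**.

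A matching is feasible if it respects all capacities and caps. A feasible matching is **(constrained) efficient** if no feasible matching Pareto dominates it for the doctors and hospitals. An application $(d,h)$ **blocks** $\mu$ if $h\succ_d\mu_d$ and $h$ either has a vacancy or prefers $d$ to one of its hires. A feasible, individually rational matching is **weakly stable** (Kamada and Kojima 2017) if, whenever $(d,h)$ blocks it, $h$ is regulated, its region is at its cap, and $h$ prefers all its hires to $d$.

A **mechanism** assigns a feasible matching to every market. It is **strategy-proof** if no doctor ever gains by misreporting her preference. We use two immediate consequences.

- **(S1)** A doctor who is assigned $h$ is still assigned $h$ if she drops other hospitals from her list.
- **(S2)** A doctor who would be assigned $h$ after dropping some hospitals is assigned $h$ or better with her full list.

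### 2.2 The DA algorithm and capacity designs

All algorithms in this paper are instances of one procedure. A **choice function** $C$ keeps a subset $C(Y)$ of each set $Y$ of applications and rejects the rest.

**Algorithm 1** (Cumulative offers; Hatfield and Milgrom 2005). Start with $Y=\emptyset$. While some doctor has no application in $C(Y)$ and has not exhausted her list, add her next application to $Y$. At the end, output $C(Y)$.

In every choice function below, each unregulated hospital keeps its best applicants up to its capacity. For $x\in\mathbb Z_+^H$, let $C^x$ be the choice function in which each $h\in H$ keeps its best applicants up to $x_h$. Algorithm 1 with $C^x$ is the **DA algorithm with capacities $x$**, and we denote its output by $\mathrm{DA}(M,x)$.

We allow $x$ to be infeasible, and think of such a run as a trial. Let $A_M(x)\in\mathbb Z_+^H$ count the applications that each regulated hospital receives during the run. We call $A_M$ the **demand function** of $M$. The distribution of $\mathrm{DA}(M,x)$ is $A_M(x)\wedge x$.

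**Definition 1.** A **capacity design** $Q$ assigns a feasible vector $Q(M)$ to every market. Its mechanism is $M\mapsto\mathrm{DA}(M,Q(M))$. The design is **count-based** if $A_M=A_{M'}$ implies $Q(M)=Q(M')$.

We call a design strategy-proof, efficient or weakly stable if its mechanism has that property in all markets. A count-based design may use arbitrarily many trials. It may therefore depend on parts of the lists that the final run never reaches.

**Example 1** (Following demand can be manipulated). One region has cap one and two one-seat hospitals. The lists are
$$d_1:(h_1,h_2),\qquad d_2:(h_1),\qquad d_3:(h_2).$$
Hospital $h_1$ prefers $d_2$ to $d_1$, and $h_2$ prefers $d_1$ to $d_3$. Give the seat to the hospital with more applications in a trial with very large capacities, breaking ties for $h_1$. The counts are $(2,1)$, so $d_1$ is unmatched. If she drops $h_1$, the counts are $(1,2)$ and $h_2$ hires her. The same manipulation works if applications are counted in the trial $x=0$.

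### 2.3 The FDA algorithm

**Definition 2.** A **rationing rule** $c$ assigns to every $w\in\mathbb Z_+^H$ a feasible vector $c(w)\le w$. It is **acceptant** if $c(w)$ is always maximal among the feasible vectors below $w$. It is **substitutable** if
$$w\le w'\ \text{ and }\ c_h(w)<w_h\quad\Longrightarrow\quad c_h(w')\le c_h(w).\tag{1}$$

For an acceptant and substitutable $c$, let $C^c$ be the choice function in which each $h\in H$ keeps its best $c_h(\xi(Y))$ applicants. Algorithm 1 with $C^c$ is the **FDA algorithm**, denoted $\mathrm{FDA}_c$.

Such a rule acts region by region. Indeed, (1) says that $c(w')\wedge w\le c(w)$ whenever $w\le w'$. Take $w$ equal to $w'$ on $H_r$ and zero elsewhere. Then $c(w')\le c(w)$ on $H_r$, and acceptance gives the two vectors the same sum there. So they agree on $H_r$.

In the original version of Kamada and Kojima (2015), each region orders its seats, with the target seats first and the rest in rotation, and fills the first $q_r$ seats for which there is an applicant.

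FDA, as defined, needs the individual preferences. The next procedure uses only the numbers of hires in trial runs. It is in the spirit of the quota reductions of Fragiadakis and Troyan (2017).

**Algorithm 2** (Trial runs). Set $x^0=(q_h)_{h\in H}$. At step $k=0,1,\dots$, let $y^k$ be the distribution of $\mathrm{DA}(M,x^k)$.

1. If $c(y^k)=y^k$, stop and output $y^k$.
2. Otherwise, set $x^{k+1}_h=c_h(y^k)$ for every $h$ with $c_h(y^k)<y^k_h$, and $x^{k+1}_h=x^k_h$ for every other $h$.

### 2.4 The converse and a proportional design

The first result places FDA among the count-based designs. Its final equality is the equivalence of Aoi (2025); the additional point is that trial runs find the capacities.

**Theorem 1.** *Let $c$ be acceptant and substitutable. Algorithm 2 stops after at most $1+\sum_h q_h$ trials. Its output $y$ is the distribution of $\mathrm{FDA}_c(M)$, and $\mathrm{DA}(M,y)=\mathrm{FDA}_c(M)$.*

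Our main result is that this class contains no other strategy-proof and efficient mechanism.

**Theorem 2.** *Consider a count-based design defined on all markets, with any finite sets of doctors and unregulated hospitals. It is strategy-proof and efficient if and only if its mechanism is $\mathrm{FDA}_c$ for some acceptant and substitutable rationing rule $c$. The rule $c$ is unique.*

In particular, such a design is weakly stable, and its mechanism is determined by what it does in simple markets. It also ignores the length of queues.

**Corollary 1.** *Take a strategy-proof and efficient design as in Theorem 2. Suppose that, in some market, a doctor who lists $h\in H$ prefers it to her assignment. Add any number of doctors who list only $h$ and are ranked below its hires. Then the matching does not change.*

Without the restriction to counts, queues can matter. Given $w\in\mathbb Z_+^H$, **Webster's method** (see Balinski and Young 1982) forms, in each region $r$, the quotients
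$$\frac{w_h}{k-\frac12},\qquad h\in H_r,\quad 1\le k\le\min\{w_h,q_h\}.$$
It awards one seat for each of the $q_r$ largest quotients, or for all of them if there are fewer. Ties are broken by a fixed order of the hospitals.

**Theorem 3.** *There is a strategy-proof, weakly stable and efficient capacity design, using individual lists and rankings, with the following property. In every market, the distribution of its matching is Webster's apportionment for $\hat w$, where $\hat w_h$ is the number of doctors who are hired by $h$ or list only $h$. In a simple market, $\hat w_h$ is the number of applicants to $h$.*

### 2.5 Proofs

**Matching with contracts framework.** A choice function is *substitutable* if an application rejected from $Y$ is rejected from every superset of $Y$. It satisfies the *law of aggregate demand* if $|C(Y)|$ is nondecreasing in $Y$. Together these imply (Aygün and Sönmez 2013)
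$$C(Y)\subseteq Y'\subseteq Y\quad\Longrightarrow\quad C(Y')=C(Y).\tag{2}$$
Each $C^x$ has both properties. So does $C^c$: substitutability follows from (1), and acceptance makes $\sum_h c_h(w)$ the largest sum of a feasible vector below $w$.

For an individually rational matching $\nu$, let $Y_\nu$ be the set of applications $(d,h)$ with $h\succeq_d\nu_d$. Call $\nu$ **$C$-stable** if $C(Y_\nu)=\nu$. The next lemma is due to Hatfield and Milgrom (2005). We include the argument because our choice functions may keep two applications of one doctor.

**Lemma 1.** *Let $C$ be substitutable and satisfy the law of aggregate demand.*

*(a) Algorithm 1 outputs a $C$-stable matching $\mu$, and the applications made form $Y_\mu$. Every $C$-stable $\nu$ satisfies $Y_\mu\subseteq Y_\nu$. In particular, the order of applications is irrelevant.*

*(b) All $C$-stable matchings match the same doctors.*

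*(c) If $C$ does not depend on the doctors' reports, Algorithm 1 is strategy-proof.*

**Proof.** (a) Rejections are permanent, so only a doctor's latest application can be kept. This gives the first sentence. Suppose that the current set $Y$ lies in $Y_\nu$ and that $d$ has no application in $C(Y)$. By substitutability, $(d,\nu_d)\notin Y$. So her next application lies in $Y_\nu$, and induction gives $Y_\mu\subseteq Y_\nu$.

(b) A doctor unmatched in $\mu$ has all her applications rejected from $Y_\mu$, hence from $Y_\nu$. The law of aggregate demand gives $|\mu|\le|\nu|$, so the matched sets coincide.

(c) Suppose that $d$ obtains $h$ with some report. By (2), the outcome stays $C$-stable when her list is $(h)$. Suppose also that her true list yields something worse than $h$. If she cuts that list after $h$, she is unmatched, since otherwise the run would also be a complete run for her true list. By (2), this outcome too stays $C$-stable when her list is $(h)$. This contradicts (b). ∎

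**Lemma 2.**

*(a) If $x\ge x'$, every application made by DA with capacities $x$ is also made with capacities $x'$.*

*(b) Fix $C^x$ or $C^c$. Obtain $M'$ from $M$ by cutting off ends of lists, deleting applications that are rejected in $M$, or inserting new posts into lists. Then every application to an old hospital that is made in $M'$ is made in $M$. If it is rejected in $M'$, it is rejected in $M$.*

**Proof.** For (b), consider the first application $(d,h)$ to an old hospital that is made in $M'$ but not in $M$. The earlier applications of $d$ to old hospitals were rejected when those hospitals faced a subset of the applications made in $M$. By substitutability they are rejected in $M$. So are her deleted applications above $h$. Thus $d$ applies to $h$ in $M$, a contradiction. The last sentence follows from substitutability. The same argument proves (a), since $C^{x'}$ rejects whatever $C^x$ rejects. ∎

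**Proof of Theorem 1.** The vectors $x^k$ strictly decrease, which bounds the number of trials. Let $K$ be the last step. Put $\nu^k=\mathrm{DA}(M,x^k)$ and $a^k=A_M(x^k)$. Let $\mu=\mathrm{FDA}_c(M)$ and $a=\xi(Y_\mu)$.

Define $\bar x_h=c_h(a)$ if $c_h(a)<a_h$, and $\bar x_h=q_h$ otherwise. Then $\mu$ is $C^{\bar x}$-stable. We show by induction that $x^k\ge\bar x$, which is clear for $k=0$. If $x^k\ge\bar x$, Lemmas 1(a) and 2(a) give $Y_{\nu^k}\subseteq Y_\mu$, so $y^k\le a$. Whenever $c_h(y^k)<y^k_h$, condition (1) gives $c_h(a)\le c_h(y^k)<a_h$, and so $\bar x_h\le x^{k+1}_h$. This completes the induction and shows that $Y_{\nu^K}\subseteq Y_\mu$.

For the reverse inclusion, note that $y^k\le a^k\le a^K$ for all $k$. If the capacity of $h$ was last lowered at step $k$, then (1) gives $c_h(a^K)\le c_h(y^k)=x^K_h$. If it was never lowered, then $c_h(a^K)\le q_h=x^K_h$. Hence
$$c(a^K)\le a^K\wedge x^K=y^K.$$
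Since $y^K$ is feasible, acceptance forces equality. So $\nu^K$ is $C^c$-stable, $Y_\mu\subseteq Y_{\nu^K}$, and $\mu=\nu^K$.

Finally, $w\wedge x^K=w\wedge y^K$ for all $w\le a^K$. So DA runs identically with capacities $x^K$ and $y^K$. ∎

**Gates.** The main tool for Theorem 2 makes part of one doctor's list conditional on the rejection of another. Let $s$ and $z$ be distinct doctors in $M$, and split the list of $z$ as $(L_1,L_2)$, where $L_1$ may be empty. Define two markets.

- In the **cut market** $M^-$, the list of $z$ is $L_1$.
- In the **gated market** $M^s$, there is a new post $o$ that prefers $s$ to $z$. It is appended to the list of $s$, and the list of $z$ becomes $(L_1,o,L_2)$.

In $M^s$, doctor $z$ can reach $L_2$ only if $s$ is rejected by every hospital on her old list.

**Lemma 3.** *Let $\varphi$ be the mechanism of a strategy-proof count-based design.*

*(a) If $s$ is matched in $\varphi(M^-)$, she is assigned an old hospital in $\varphi(M^s)$.*

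*(b) If $s$ is unmatched in $\varphi(M)$, every doctor $t\ne z$ who is matched in $\varphi(M)$ is matched in $\varphi(M^s)$.*

**Proof.** (a) Suppose that $s$ drops $o$ in $M^s$. Then $z$ never passes $o$, so in every trial the old hospitals receive the same applications as in $M^-$. The design therefore picks the same capacities as in $M^-$, and $s$ is assigned an old hospital. Apply (S2).

(b) Add to $M^s$ a doctor $v$ and a post $o'$, and append $o'$ to the list of $t$. The posts rank the doctors as follows:
$$o:\ s,\ v,\ z,\qquad\qquad o':\ t,\ v.$$

First let $v$ list $(o,o')$. She applies to $o$ in every trial, so $o$ never stops $z$. Doctors $s$ and $t$ reach the new posts only after exhausting their old lists. Hence in every trial the old hospitals receive the same applications as in $M$, and the design picks the same capacities as in $M$. With these capacities, $s$ reaches $o$ and $t$ does not reach $o'$. So $v$ is assigned $o'$.

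Now let $v$ list only $o'$. By (S1) she is still assigned $o'$, so $t$ does not reach $o'$. But now, in every trial, the hospitals other than $o'$ receive the same applications as in $M^s$. The design thus picks the same capacities as in $M^s$, and $t$ is matched in $\varphi(M^s)$. ∎

**Proof of Theorem 2.** We begin with the "if" part, which is known from Kamada and Kojima (2015, 2018). The mechanism $\mathrm{FDA}_c$ is strategy-proof by Lemma 1(c). A blocking pair $(d,h)$ of its outcome is a rejected application, so $h$ prefers all its hires to $d$. Hence $h$ has a vacancy and must be regulated, and by acceptance its region is full. The outcome is therefore weakly stable.

Every weakly stable $\mu$ is efficient. Suppose that a feasible $\nu$ Pareto dominates it, and take any $h$ with $\nu_h\neq\mu_h$. Each newcomer at $h$ prefers $h$ to her old assignment, so she ranks below all of $\mu_h$. By responsiveness, $h$ can gain only if $|\nu_h|>|\mu_h|$ and some newcomer is acceptable. That newcomer blocks $\mu$ with $h$, so $h$ is regulated and its region is full. Thus no hospital hires fewer doctors, and some hospital in a full region hires more. This is infeasible.

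For the "only if" part, let $\varphi$ be the mechanism of a strategy-proof, efficient, count-based design. A simple market with $w_h$ applicants to each $h$ has the constant demand function $w$. So the distribution of $\varphi$ in that market depends only on $w$. Call it $c(w)$. This is the only rule that can satisfy $\varphi=\mathrm{FDA}_c$. It is acceptant, since otherwise an unmatched doctor could be added to the matching.

**Step 1. The rule $c$ is substitutable.** Let $M$ be simple, let $W$ be the set of doctors matched in $\varphi(M)$, and let $t$ be an unmatched doctor. Obtain $M_0$ by adding a doctor $z$ with list $(h)$, where $h\in H$. We claim that $t$ is unmatched in $\varphi(M_0)$.

Suppose not. We construct markets $M_j$ in which $t$ is matched, $z$ lists $(o_1,\dots,o_j,h)$, and each post $o_i$ has been appended to the list of a distinct $s_i\in W$. Each $s_i$ is matched, because $o_i$ ranks her first. If some $s\in W$ is unmatched in $\varphi(M_j)$, put $s_{j+1}=s$ and $M_{j+1}=(M_j)^s$, with $L_2=(h)$. By Lemma 3(b), $t$ remains matched. Since $W$ is finite, we reach a market $M_j$ in which all of $W\cup\{t\}$ are matched.

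If $s_i$ drops $o_i$ in this market, then $z$ reaches $h$ in no trial. The regulated hospitals then receive the same applications as in $M$, so $s_i$ is hired by her regulated hospital. By (S2), she is also hired there in $\varphi(M_j)$. Thus it is feasible to assign all of $W\cup\{t\}$ to their regulated hospitals. This contradicts acceptance and proves the claim.

To obtain (1), pass from $w$ to $w'$ by adding doctors one at a time at the bottom of the rankings. If $c_h(w)<w_h$, the applicant in position $c_h(w)+1$ at $h$ stays unmatched throughout.

**Step 2. A minimal counterexample.** Put $\psi=\mathrm{FDA}_c$. By Theorem 1 and the "if" part, $\psi$ is also the mechanism of a strategy-proof, efficient, count-based design. We must show that $\varphi=\psi$. Attach three nonnegative integers to each market:

- $m(M)$, the number of applications to regulated hospitals made by $\mathrm{FDA}_c$;
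- $\Lambda(M)=\sum_{x\le A_M(0)}\sum_{h\in H}A_M(x)_h$;
- $n(M)$, the total length of the lists.

By Lemma 2(a), $A_M(x)\le A_M(0)$. Capacity above $A_M(0)$ is therefore never used, and $A_M(x)=A_M(x\wedge A_M(0))$. It follows that
$$A_{M'}\le A_M\ \text{ and }\ A_{M'}\ne A_M\quad\Longrightarrow\quad\Lambda(M')<\Lambda(M).\tag{3}$$

Suppose that $\varphi\neq\psi$. Choose a market $M$ with $\varphi(M)\ne\psi(M)$ for which $(m,\Lambda,n)$ is lexicographically smallest. Cutting off the end of a list lowers $n$, and by Lemma 2(b) it raises neither $m$ nor $\Lambda$. So $\varphi$ and $\psi$ agree after any such cut.

Let $d$ be a doctor whose two assignments in $M$ differ, and let $h$ be the better one. We establish three facts.

*(i) Hospital $h$ is last on her list, so the other mechanism leaves her unmatched.* If she cuts her list after $h$, one mechanism still assigns her $h$ by (S1), and the other leaves her unmatched by (S2). By minimality there is nothing to cut.

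*(ii) She lists no regulated hospital above $h$.* By (i), FDA rejects all her applications above $h$. Deleting them preserves the disagreement, by (S1) and (S2). If one of them is to a regulated hospital, Lemma 2(b) shows that $m$ falls.

*(iii) Hospital $h$ is regulated.* Otherwise, in the matching where $d$ is unmatched, $h$ is filled with doctors it prefers to $d$. One of them is not at $h$ in the other matching, and by (i) she is unmatched there. But then $h$ has rejected her and kept $d$, which is impossible.

By efficiency, neither matching is a proper subset of the other. So there is a doctor $s$ matched only in $\psi(M)$, and a doctor $t$ matched only in $\varphi(M)$.

Suppose that regulated hospitals appear only in the last position of lists. Their decisions then have no effect on which applications are made. So $A_M$ is a constant $w$, and under both mechanisms each $h\in H$ hires its best $c_h(w)$ applicants. The two matchings coincide, a contradiction.

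Hence some doctor $z$ has a list $(L_1,L_2)$ in which $L_1$ contains a regulated hospital and $L_2$ is nonempty. By (i) and (ii), $z$ is neither $s$ nor $t$. Form $M^-$ and $M^s$ from this split.

**Step 3. Doctor $t$ is matched in $\psi(M^-)$.** By Lemma 2(b), $s$ is matched in $\psi(M^-)$, which equals $\varphi(M^-)$ by minimality. Lemma 3(a) then shows that $s$ does not reach the post $o$ in either $\varphi(M^s)$ or $\psi(M^s)$.

Lemma 2(b) also gives $m(M^s)\le m(M)$ and $A_{M^s}\le A_M$. Suppose that $A_{M^s}=A_M$. Then $\varphi$ uses the same capacities in both markets. With these capacities, the applications to regulated hospitals in $M^s$ form a subset of those in $M$ and are equally many, so they are the same. By (i) and (iii), the last old hospital of $s$ is regulated, and it rejects her in $\varphi(M)$. So it rejects her in $\varphi(M^s)$, and she reaches $o$. This is a contradiction.

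Therefore $\Lambda(M^s)<\Lambda(M)$ by (3), and minimality gives $\varphi(M^s)=\psi(M^s)$. By Lemma 3(b), $t$ is matched in this matching. Since $s$ does not reach $o$, doctor $z$ does not pass it. Erasing $o$ from the FDA run for $M^s$ thus gives a complete FDA run for $M^-$, in which $t$ is matched.

We record two consequences. First, FDA rejects $z$ from all of $L_1$ in $M$. Otherwise its runs for $M$ and $M^-$ would coincide, although $t$ is matched in only one of them. Second,
$$m(M^-)<m(M).\tag{4}$$
Otherwise, by Lemma 2(b), the regulated hospitals would receive the same applications in both runs. The last hospital of $t$ is regulated, so it would reject her in $M^-$ too.

**Step 4. A smaller counterexample.** Obtain a market $U$ from $M$ by splitting $z$ into two doctors. Add a doctor $z'$ and a post $p$ that ranks $t,z,z'$ in this order. Append $p$ to the list of $t$, and set
$$z:\ (L_1,p),\qquad\qquad z':\ (p,L_2).$$
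Doctor $z'$ takes the place of $z$ in the rankings of the hospitals in $L_2$.

Suppose that $t$ drops $p$. Then $z'$ starts down $L_2$ exactly when $z$ has been rejected from all of $L_1$. Every run of DA or FDA thus mirrors the corresponding run for $M$. The demand function is $A_M$, so $\varphi$ assigns $t$ an old hospital. By (S2), $t$ does not reach $p$ in $\varphi(U)$. Since $p$ ranks $z$ next, *$z$ is matched in $\varphi(U)$.*

The FDA run for $U$ can also begin by mirroring the run for $M$. At the end of this part, $z$ is at $p$ by Step 3, and $t$ has been rejected from her whole old list. Then $t$ applies to $p$ and displaces $z$, and the run ends. So *$z$ is unmatched in $\psi(U)$*, and $m(U)=m(M)$.

Obtain $U_1$ and $U_2$ from $U$ by giving $z$ the lists $L_1$ and $(p)$, respectively. By (S1), $\varphi$ matches $z$ in at least one of them. By (S2), $\psi$ matches her in neither. So one of these markets is a counterexample. However, both have a smaller $m$ than $M$.

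- In $U_1$, let $z'$ apply to $p$ and then follow the FDA run for $M^-$. By Step 3, $t$ never reaches $p$, so this run is complete. By (4), $m(U_1)=m(M^-)<m(M)$.
- The market $U_2$ arises from $U$ by deleting rejected applications, at least one of them to a regulated hospital. By Lemma 2(b), $m(U_2)<m(U)=m(M)$.

This contradicts the choice of $M$. Hence $\varphi=\mathrm{FDA}_c$. ∎

**Proof of Corollary 1.** By Theorem 2, the mechanism is some $\mathrm{FDA}_c$. Let the new doctors apply last. Let $w$ and $w'$ be the application counts before and after any one of them applies, and suppose that $c_h(w)<w_h$, as holds for the first. By (1), $c(w')\le w$, and hence $c(w')\le c(w)$. Acceptance gives $c(w')=c(w)$. So she is rejected and nothing else changes. Repeat for each new doctor. ∎

**Proof of Theorem 3.** Call a doctor a **captive** of $h\in H$ if she lists only $h$. Let $\ell(d,h)$ be the number of captives of $h$ whom $h$ ranks strictly below $d$. We define a choice function $C^\ell$ that ranks applications across a region, as the priority lists of Goto et al. (2016) do. Here the ranking depends on the reports.

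Suppose that $(d,h)$ is the $k$-th best application to $h$ in $Y$. It is **eligible** if $k\le q_h$, and its **score** is
$$\frac{k+\ell(d,h)}{k-\frac12}=1+\frac{2\ell(d,h)+1}{2k-1}.$$
Each region orders its eligible applications by decreasing score, breaking ties by the order of the hospitals. It keeps the first $q_r$, or all of them if there are fewer. Scores strictly fall along a hospital's ranking, so each hospital keeps a top segment of its applicants.

Let $\mu$ be the output of Algorithm 1 with $C^\ell$. Put $x=\xi(\mu)$ and define $Q(M)=x$.

**Step 1. The choice function.** The number of applications kept in region $r$ is the smaller of $q_r$ and the number eligible, so the law of aggregate demand holds.

For substitutability, add one application to $h$. For each $k$, the $k$-th score at $h$ weakly rises. So an application to another hospital has at least as many eligible applications ahead of it as before. An existing application to $h$ moves weakly down at $h$ and its score weakly falls. So it is either ineligible or has at least as many applications ahead of it as before. In each case a rejected application stays rejected.

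Thus Lemma 1 applies. As in the "if" part of Theorem 2, $\mu$ is weakly stable and efficient.

**Step 2. Incentives.** Fix a doctor $d$ and the reports of the others. Let $\ell^0$ count only the captives other than $d$. We show that, whatever $d$ reports, she has the same assignment under $C^\ell$ and $C^{\ell^0}$. Strategy-proofness then follows from Lemma 1(c), since $\ell^0$ does not depend on her report.

If she is not a captive, then $\ell=\ell^0$. If she is a captive of $h$, the only scores that change are those of applications to $h$ ranked above hers. Take any $Y$ containing $(d,h)$. If her application is ineligible, both choice functions reject it. Otherwise, the same applications are ahead of hers in the two orders, and those behind hers are ordered identically. So either both choice functions reject her application, or both keep it and make the same choice from $Y$. Let her apply first. The two runs then coincide until she is rejected in both, or until both end.

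**Step 3. The outcome is $\mathrm{DA}(M,x)$.** Let $\nu=\mathrm{DA}(M,x)$. The matching $\mu$ is $C^x$-stable. By Lemma 1, $Y_\nu\subseteq Y_\mu$ and the same doctors are matched in both. No hospital hires more doctors in $\nu$ than in $\mu$, so each hires equally many.

Compare scores in $Y_\nu$ and $Y_\mu$ at a regulated hospital $h$. If $x_h>0$, its last hire has position $x_h$ in both sets, and the captives below her are exactly the unmatched captives of $h$. So the last hire has the same score in both.

Suppose that $Y_\nu$ has an eligible application $(d,h)$ in position $x_h+1$. Then $h\succ_d\nu_d\succeq_d\mu_d$, so this application is rejected from $Y_\mu$. Its score in $Y_\nu$ is therefore at most the score of position $x_h+1$ at $h$ in $Y_\mu$. The application in that position is eligible and rejected. Hence the region is full, and $(d,h)$ comes after the last hire of every hospital in the region.

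It follows that $C^\ell(Y_\nu)=\nu$. Lemma 1(a) gives $Y_\mu\subseteq Y_\nu$, so $\mu=\nu$.

**Step 4. Proportionality.** Let $Y'$ consist of $\mu$ and the applications of all captives. Then $\xi(Y')=\hat w$, and $C^\ell(Y')=\mu$ by (2). In $Y'$, the last hire at $h$, if any, has score $\hat w_h/(x_h-\frac12)$. If $x_h<\min\{\hat w_h,q_h\}$, the next application to $h$ is eligible and rejected, and its score is $\hat w_h/(x_h+\frac12)$. Thus a quotient goes without a seat only if its region is full and it comes after every quotient of that region with a seat. This is Webster's apportionment for $\hat w$. ∎

## 3 Discussion

Aoi's equivalence shows that FDA is a capacity design. Theorem 2 shows that, among count-based designs that work with any unregulated sector, strategy-proofness and efficiency leave only the choice of the rationing rule.

None of the assumptions can simply be removed. A fixed allocation of the caps is count-based and strategy-proof, but in general inefficient. The first design in Example 1 is count-based and efficient, but manipulable. The design of Theorem 3 is strategy-proof and efficient, but it violates the conclusion of Corollary 1 already for two hospitals with cap one.

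Unregulated hospitals are needed as well. Without them, a trial with very large capacities reveals how many doctors have nonempty lists. In the region of Example 1, run FDA favoring $h_1$ if this number is even and $h_2$ if it is odd. A doctor with a nonempty list can change the number only by withdrawing, so this design is strategy-proof and efficient. Yet it gives the seat to $h_1$ in the simple market $(1,1)$ and to $h_2$ in the simple market $(1,2)$, which violates (1). Our proof uses an unbounded supply of posts whose application counts the design does not see. We do not know whether a bounded number suffices.

Theorems 1 and 2 extend beyond disjoint regions. Their proofs use only two properties of the finite set of feasible vectors: it is closed downward, and all maximal feasible vectors below a given vector have the same sum. One reads "the region of $h$ is full" as "one more hire at $h$ is infeasible". These properties define the integer points of an integral polymatroid, and they hold for the hierarchical caps of Kamada and Kojima (2018). Under any such constraint, the strategy-proof and efficient count-based designs again yield exactly the mechanisms $\mathrm{FDA}_c$ with $c$ acceptant and substitutable.
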